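# A note on the exact convergence area of the MAOR method for classes of diagonally dominant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cvetković (J. Comput. Appl. Math. 103 (1999) 281–285) gave sufficient conditions for convergence of the MAOR method for two-cyclic strictly diagonally dominant matrices, in terms of two maximal row sums. We find, in closed form, all real parameters for which the method converges for every complex matrix with these data. The same formula is exact for the class of complex matrices equimodular to any given two-cyclic H-matrix. We then consider arbitrary matrices with nonzero diagonal entries, with separate parameters in each row. Suppose that each relaxation parameter is positive, and that each acceleration parameter is zero or lies between 1 and the corresponding relaxation parameter. Then the largest spectral radius over an equimodular class is attained at one of two explicit real matrices.

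*AMS classification:* 65F10

*Keywords:* Linear systems; MAOR method; Diagonal dominance; H-matrices; Exact convergence area

## 1. Introduction

Consider a linear system

$$Ax=b, \tag{1}$$

where $A\in\mathbb C^{n,n}$ has nonzero diagonal entries. Our first concern is the two-cyclic case

$$A=\begin{bmatrix}D_1&-H\\-K&D_2\end{bmatrix}, \tag{2}$$

with diagonal blocks $D_1,D_2$ that are diagonal matrices of orders $n_1,n_2\ge1$.

For such systems Hadjidimos, Psimarni and Yeyios [5] extended Young's MSOR method [17] to the three-parameter MAOR method. Song [11] studied its convergence for several classes of matrices, and Cvetković [2] enlarged Song's area for strictly diagonally dominant matrices. Related conditions for the MSOR method and for methods with row-dependent parameters appear in [6, 7, 12, 16]. For the AOR method, later work obtained wider areas from refined notions of diagonal dominance [3, 15].

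Dominance conditions involve only the moduli of the entries of $A$. In Theorem 3 we determine the largest MAOR convergence area that such information can give for H-matrices of the form (2). It strictly contains the area of [2] whenever $H$ and $K$ are nonzero. Theorem 4 and Corollary 5 give exact results without the form (2). Neumaier and Varga [10] answered a question of the same kind for the SSOR method.

Moduli of matrices, and inequalities between matrices or vectors, are understood entrywise.

**Definition 1.** The matrix $A$ is *strictly diagonally dominant* (SDD) if $|a_{ii}|>\sum_{j\ne i}|a_{ij}|$ for all $i$. It is an *H-matrix* if its Jacobi matrix $B$ satisfies $\rho(|B|)<1$. Its *equimodular class* is

$$\mathcal E(A)=\{\tilde A\in\mathbb C^{n,n}:|\tilde A|=|A|\}.$$

Every SDD matrix is an H-matrix.

## 2. MAOR method

Write $A=D(I-L-U)$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular, so that $B=L+U$. Let $\Omega=\operatorname{diag}(\Omega_i)$ and $\Gamma=\operatorname{diag}(\Gamma_i)$ contain real relaxation and acceleration parameters, respectively. We study the iteration

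$$x^{k+1}=\mathscr L(A)x^k+(I-\Gamma L)^{-1}\Omega D^{-1}b,\qquad k=0,1,\dots, \tag{3}$$

where

$$\mathscr L(A)=(I-\Gamma L)^{-1}\bigl(I-\Omega+(\Omega-\Gamma)L+\Omega U\bigr).$$

We say that it *converges for $A$* if $\rho(\mathscr L(A))<1$.

The MAOR method of [2, 5, 11] is the case

$$A\text{ of the form (2)},\qquad \Omega=\operatorname{diag}(\omega_1I_{n_1},\omega_2I_{n_2}),\qquad\Gamma=\gamma I. \tag{4}$$

The choice $\gamma=\omega_2$ gives the MSOR method. This is the same iteration as (3) with $\Gamma=\Omega$, since the first $n_1$ rows of $L$ vanish.

## 3. Convergence properties

For fixed parameters, put

$$R(A)=\max_{\tilde A\in\mathcal E(A)}\rho(\mathscr L(\tilde A)).$$

Let $\Delta(\lambda)=\Omega+(\lambda-1)I$ and $N(\lambda)=\Omega+(\lambda-1)\Gamma$. Then

$$T(\lambda):=(I-\Gamma L)(\lambda I-\mathscr L(A))=\Delta(\lambda)-N(\lambda)L-\Omega U, \tag{5}$$

so $\det T(\lambda)$ is the characteristic polynomial of $\mathscr L(A)$. When $\Delta(\lambda)$ is nonsingular, we have $T(\lambda)=\Delta(\lambda)(I-X(\lambda))$, where

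$$X(\lambda)=\Delta(\lambda)^{-1}\bigl(N(\lambda)L+\Omega U\bigr).$$

The matrix

$$W(\lambda):=|X(\lambda)|=|\Delta(\lambda)|^{-1}\bigl(|N(\lambda)||L|+|\Omega||U|\bigr)$$

is the same for all members of $\mathcal E(A)$.

The next lemma adapts Varga's argument for minimal Gerschgorin sets [13]; see [8] for similar Perron root criteria in robust stability. Averaging a determinant over signs is a device familiar from [4].

**Lemma 2.** *Let $r>0$.*

(a) *If $|1-\Omega_i|<r$ for all $i$ and $\rho(X(\lambda))<1$ for all $|\lambda|=r$, then $\rho(\mathscr L(A))<r$.*

(b) *$R(A)<r$ if and only if $|1-\Omega_i|<r$ for all $i$ and $\rho(W(\lambda))<1$ for all $|\lambda|=r$.*

**Proof.** (a) Replace $L,U$ by $sL,sU$, where $0\le s\le1$. Then $X$ becomes $sX$, so the iteration matrix has no eigenvalue on $|\lambda|=r$ for any such $s$. At $s=0$ its eigenvalues $1-\Omega_i$ lie inside this circle. By continuity, all eigenvalues lie inside it at $s=1$.

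(b) Sufficiency follows from (a) and $\rho(X)\le\rho(|X|)$.

Conversely, let $R(A)<r$. Attach signs to the off-diagonal entries of $|B|$ in all $2^{n(n-1)}$ ways. Each choice is the Jacobi matrix of a real member of $\mathcal E(A)$. The corresponding polynomial $\det T(\lambda)$ is real and monic, with all zeros in $|\lambda|<r$. It is therefore positive on $[r,\infty)$ and has sign $(-1)^n$ on $(-\infty,-r]$. The mean of these polynomials has the same two properties.

In the expansion of the determinant, every term containing an off-diagonal entry has mean zero. The mean polynomial is thus $\prod_i(\lambda-1+\Omega_i)$, and so $|1-\Omega_i|<r$ for all $i$.

Suppose that $\rho(W(\lambda_0))\ge1$ for some $|\lambda_0|=r$. As $s\to\infty$, $W(s\lambda_0)$ tends to the nilpotent matrix $|\Gamma||L|$. Hence $\rho(W(\lambda))=1$ at some $\lambda=s\lambda_0$ with $s\ge1$. Each entry of $X(\lambda)$ is a fixed multiple of the corresponding entry of $B$. We can therefore choose the arguments of the entries of $\tilde A\in\mathcal E(A)$ so that its matrix $X(\lambda)$ equals $W(\lambda)$. By the Perron–Frobenius theorem, $I-W(\lambda)$ is singular. Thus $\mathscr L(\tilde A)$ has the eigenvalue $\lambda$ with $|\lambda|\ge r$, a contradiction. □

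### 3.1. Two-cyclic SDD matrices and H-matrices

In this subsection we assume (4) and write

$$F=D_1^{-1}H,\qquad G=D_2^{-1}K,\qquad u=\|F\|_\infty,\qquad \ell=\|G\|_\infty.$$

The numbers $\ell,u$ are those of [2], and $A$ is SDD exactly when both are less than 1. For $0\le q<1$ put

$$\kappa=\max\{0,(1-\omega_1)(1-\omega_2)\},\qquad
\delta=\max\Bigl\{0,\;4\sqrt\kappa-\omega_1\omega_2\sqrt{1-q^2}\Bigr\}.$$

Let $\mathcal D(q)$ be the set of real triples $(\omega_1,\omega_2,\gamma)$ satisfying

$$0<\omega_1<2,\qquad0<\omega_2<2, \tag{6}$$

$$q^2\omega_1^2(2\gamma-\omega_2)^2+\delta^2<(2-\omega_1)^2(2-\omega_2)^2. \tag{7}$$

**Theorem 3.** *Let $0\le q<1$. All matrices below are of the form (2).*

(a) *If $(\omega_1,\omega_2,\gamma)\in\mathcal D(q)$, the MAOR method converges for every $A$ with $\rho(B)^2\le q$.*

(b) *If $\rho(|B|)^2=q$, the method converges for every member of $\mathcal E(A)$ if and only if $(\omega_1,\omega_2,\gamma)\in\mathcal D(q)$.*

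(c) *Fix $n_1,n_2$ and $\ell,u\in[0,1)$. The method converges for all complex SDD matrices with these data if and only if $(\omega_1,\omega_2,\gamma)\in\mathcal D(\ell u)$.*

(d) *Let $\ell,u\in(0,1)$ and $q=\ell u$. Suppose that (6) fails or that (7) holds with $>$ in place of $<$. Then the method fails to converge for some real SDD M-matrix, of suitable order, with these values of $\ell,u$.*

**Proof.** The diagonal blocks of $X(\lambda)$ vanish. Its other two blocks are scalar multiples of $F$ and $G$, and the product of the two scalars is

$$\varphi(\lambda)=\frac{\omega_1(\omega_2-\gamma+\gamma\lambda)}{(\lambda-1+\omega_1)(\lambda-1+\omega_2)}.$$

Consequently,

$$X(\lambda)^2=\varphi(\lambda)B^2,\qquad W(\lambda)^2=|\varphi(\lambda)|\,|B|^2. \tag{8}$$

We first show that, under (6), inequality (7) is equivalent to

$$q|\varphi(\lambda)|<1\quad\text{for all }|\lambda|=1. \tag{9}$$

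Write $\lambda=e^{\mathrm i\psi}$ and $t=\tan^2(\psi/2)\in[0,\infty]$, interpreting expressions at $t=\infty$ as limits. For real $x,y$,

$$|x\lambda+y|^2=\frac{(x+y)^2+(x-y)^2t}{1+t}.$$

With $\xi_j=(2-\omega_j)/\omega_j>0$ and $\eta=(2\gamma-\omega_2)/\omega_2$, this gives

$$|\varphi(\lambda)|^2=\frac{(1+t)(1+\eta^2t)}{(1+\xi_1^2t)(1+\xi_2^2t)}.$$

At $t=0$ we have $q|\varphi|=q<1$. Put $\alpha=1-q^2$ and $\beta=(1-\xi_1^2)(1-\xi_2^2)$. Since

$$\frac{(1+\xi_1^2t)(1+\xi_2^2t)}{t(1+t)}=\xi_1^2\xi_2^2+\frac1t-\frac\beta{1+t},$$

for $0<t\le\infty$ the inequality $q|\varphi|<1$ is equivalent to

$$q^2\eta^2+f(t)<\xi_1^2\xi_2^2,\qquad f(t):=\frac\beta{1+t}-\frac\alpha t. \tag{10}$$

The same equivalence holds with both inequalities reversed.

If $\beta\le\alpha$, the maximum of $f$ on $(0,\infty]$ is $f(\infty)=0$. If $\beta>\alpha$, the Cauchy–Schwarz inequality gives

$$\beta\le(1+t)\Bigl((\sqrt\beta-\sqrt\alpha)^2+\frac\alpha t\Bigr),$$

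with equality at $t=\sqrt\alpha/(\sqrt\beta-\sqrt\alpha)$. The maximum of $f$ is then $(\sqrt\beta-\sqrt\alpha)^2$. Since $\omega_1^2\omega_2^2\beta=16(1-\omega_1)(1-\omega_2)$, in both cases

$$\max f=\frac{\delta^2}{\omega_1^2\omega_2^2}.$$

Inserting this in (10) and multiplying by $\omega_1^2\omega_2^2$ gives (7), as claimed.

Parts (a) and (b) now follow from (8), (9) and the corresponding parts of Lemma 2 with $r=1$.

Sufficiency in (c) follows from (a), because $\rho(B)^2=\rho(FG)\le\ell u$. For necessity, let all entries of $F$ equal $u/n_2$ and all entries of $G$ equal $\ell/n_1$. Then $\rho(|B|)^2=\ell u$, every member of $\mathcal E(A)$ has the prescribed data, and (b) applies.

For (d), consider

$$p_z(\lambda)=(\lambda-1+\omega_1)(\lambda-1+\omega_2)-zq\,\omega_1(\omega_2-\gamma+\gamma\lambda).$$

We claim that, for some root of unity $z$, this polynomial has a zero of modulus at least 1.

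If (6) fails, $(p_1+p_{-1})/2$ has a real zero of modulus at least 1. The sign argument in Lemma 2 then proves the claim for $z=1$ or $z=-1$.

If (6) holds and (7) is strictly reversed, then $q|\varphi|>1$ somewhere on the unit circle. As $\varphi(\infty)=0$, there is a point $\lambda$ with $|\lambda|>1$ and $q|\varphi(\lambda)|=1$. It is a zero of $p_z$ for the unimodular number $z=1/(q\varphi(\lambda))$. By continuity of the zeros, any sufficiently close root of unity proves the claim.

Choose $m$ with $z^m=1$, and let $P$ be the cyclic permutation matrix of order $m$. Then

$$A=\begin{bmatrix}I&-uI\\-\ell P&I\end{bmatrix}$$

is an SDD M-matrix with the given $\ell,u$. Diagonalizing $P$ in (5) gives $\det T(\lambda)=\prod_{\zeta^m=1}p_\zeta(\lambda)$. Hence $\rho(\mathscr L(A))\ge1$. □

**Comments and remarks.** The first identity in (8) expresses the known relation between the Jacobi and MAOR eigenvalues; see [5, 11], and [17] for MSOR. That relation decides convergence for a single matrix whose Jacobi spectrum is known. Theorem 3 is exact for classes of matrices, and an individual matrix may have a larger convergence area.

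The area in [2, Theorem 3] comes from the inequalities

$$|1-\omega_1|+|\omega_1|u<1,\qquad |1-\omega_2|+(|\omega_2-\gamma\omega_1|+|\gamma\omega_1|u)\ell<1.$$

By part (c) it is contained in $\mathcal D(\ell u)$, as is the smaller area of [11, Theorem 3.6]. The inclusion is strict for all $\ell,u\in(0,1)$. Indeed, [2] requires $\omega_1<2/(1+u)$ and $\omega_2<2/(1+\ell u)$, whereas every $\mathcal D(q)$ contains

$$(\omega,1,1/2)\quad\text{and}\quad(1,\omega,\omega/2)\qquad\text{for all }0<\omega<2.$$

By part (b), no criterion for complex H-matrices (2) that depends only on $|A|$ can give a triple outside $\mathcal D(\rho(|B|)^2)$.

The full area cannot be obtained by weighting the norm used in [2], or by majorizing $|\mathscr L(A)|$. For example, take $n_1=n_2=1$ and $F=G=0.9$. The triple $(3/2,1/2,1/2)$ belongs to $\mathcal D(0.81)$, but the second diagonal entry of $\mathscr L(A)$ is $1.1075$. Thus $\rho(|\mathscr L(A)|)>1$.

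Nevertheless, a maximum norm estimate independent of the order holds at every point of $\mathcal D(\ell u)$. By (9) and continuity, choose $r<1$ such that $|1-\omega_j|<r$ for $j=1,2$ and $\ell u|\varphi|<1$ on $|\lambda|=r$. On this circle $\|X^2\|_\infty\le\ell u|\varphi|$ and

$$(\lambda I-\mathscr L(A))^{-1}=(I-X^2)^{-1}(I+X)\Delta^{-1}(I-\gamma L).$$

Cauchy's formula gives $\|\mathscr L(A)^k\|_\infty\le Cr^k$, where $C$ and $r$ depend only on $\ell,u,\omega_1,\omega_2,\gamma$.

### 3.2. General matrices

We now drop (4). Lemma 2(b) remains exact, but it involves a whole circle. For a family of parameters that includes the row-dependent SOR ($\Gamma=\Omega$), Jacobi ($\Gamma=0$) and extrapolated Gauss–Seidel ($\Gamma=I$) methods, two points of the circle suffice.

**Theorem 4.** *Let $A\in\mathbb C^{n,n}$ have nonzero diagonal entries. Suppose that, for each $i$,*

$$\Omega_i>0,\qquad\text{and either}\quad\Gamma_i=0\quad\text{or}\quad\min\{1,\Omega_i\}\le\Gamma_i\le\max\{1,\Omega_i\}. \tag{11}$$

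*Let $S=\operatorname{diag}(s_i)$, with $s_i=-1$ if $\Gamma_i=0$ and $s_i=1$ otherwise, and put*

$$A_+=|D|(I-|L|-|U|),\qquad A_-=|D|(I-S|L|+|U|).$$

*Then*

$$R(A)=\max\{\rho(\mathscr L(A_+)),\ \rho(\mathscr L(A_-))\}. \tag{12}$$

*Moreover, (3) converges for every member of $\mathcal E(A)$ if and only if $\Omega_i<2$ for all $i$ and*

$$\rho(|B|)<1,\qquad\rho\bigl((2I-\Omega)^{-1}(|2\Gamma-\Omega||L|+\Omega|U|)\bigr)<1. \tag{13}$$

**Proof.** Put $\mu_i=1-\Omega_i$. The $i$th diagonal entry of $\Delta(\lambda)$ is $\lambda-\mu_i$. That of $N(\lambda)$ is $\Omega_i$ if $\Gamma_i=0$, and otherwise it is $\Gamma_i(\lambda-c_i)$, where $c_i=1-\Omega_i/\Gamma_i$. By (11), $c_i$ lies between $0$ and $\mu_i$.

We prove that, for every $r>0$, the following statements are equivalent:

(i) $R(A)<r$;

(ii) $\rho(\mathscr L(A_+))<r$ and $\rho(\mathscr L(A_-))<r$;

(iii) $|\mu_i|<r$ for all $i$, $\rho(W(r))<1$ and $\rho(W(-r))<1$.

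This gives (12), and the case $r=1$ gives (13). Since $A_\pm\in\mathcal E(A)$, (i) implies (ii).

*(ii) implies (iii).* We use two standard facts [1, Chapter 6]. Let $Z=E-C$, where $E$ is real diagonal and $C\ge0$ has zero diagonal. First, the least real part $\tau(Z)$ of the eigenvalues of $Z$ is itself an eigenvalue. Second, $\tau(Z)>0$ if and only if $E$ has positive diagonal and $\rho(E^{-1}C)<1$.

Fix a sign $\varepsilon=\pm1$ and put $x_0=\max\{r,\varepsilon\mu_1,\dots,\varepsilon\mu_n\}$. For $x\ge x_0$ we have $x-\varepsilon c_i\ge0$ whenever $\Gamma_i\ne0$. Forming (5) for $A_\varepsilon$, we therefore obtain

$$Z(x):=\varepsilon T(\varepsilon x)=\operatorname{diag}(x-\varepsilon\mu_i)-|N(\varepsilon x)||L|-\Omega|U|.$$

By (ii), $Z(x)$ is nonsingular for $x\ge x_0$, so the continuous function $\tau(Z(x))$ has no zero there. It is positive for large $x$, because $\rho(W(\varepsilon x))\to0$. Hence $\tau(Z(x_0))>0$.

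The diagonal of $Z(x_0)$ is thus positive, which forces $x_0=r>\varepsilon\mu_i$ for all $i$. The second fact also gives $\rho(W(\varepsilon r))<1$. Taking both signs proves (iii).

*(iii) implies (i).* Let $\lambda=re^{\mathrm i\psi}\ne\pm r$ and $\theta=\sin^2(\psi/2)\in(0,1)$. For real $c$ with $|c|<r$,

$$|\lambda-c|^2=(1-\theta)(r-c)^2+\theta(r+c)^2.$$

Setting $y=(r+c)^2/(r-c)^2$, we get

$$h(c):=\frac{|\lambda-c|^2}{(r-c)^{2(1-\theta)}(r+c)^{2\theta}}=(1-\theta)y^{-\theta}+\theta y^{1-\theta}.$$

The derivative of the last expression with respect to $y$ is $\theta(1-\theta)y^{-\theta-1}(y-1)$. Also, $y$ increases with $c$ and equals 1 at $c=0$. Thus $h(0)=1$, and $h(c)$ increases as $c$ moves away from $0$ in either direction. In particular,

$$h(\mu_i)\ge1,\qquad\text{and}\qquad h(\mu_i)\ge h(c_i)\quad\text{if }\Gamma_i\ne0.$$

On the circle, each entry in row $i$ of $W(\lambda)$ is a nonnegative constant times either $1/|\lambda-\mu_i|$ or $|\lambda-c_i|/|\lambda-\mu_i|$. The two inequalities for $h$ therefore give

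$$W(\lambda)_{ij}\le W(r)_{ij}^{\,1-\theta}\,W(-r)_{ij}^{\,\theta}\qquad\text{for all }i,j. \tag{14}$$

We finish with the Hölder argument for Kingman's log-convexity of the Perron root [9]. By (iii) there are positive vectors $v,w$ with $W(r)v<v$ and $W(-r)w<w$. Put $z_j=v_j^{1-\theta}w_j^\theta$. By (14),

$$(W(\lambda)z)_i\le(W(r)v)_i^{1-\theta}(W(-r)w)_i^\theta<z_i\qquad\text{for all }i.$$

Hence $\rho(W(\lambda))<1$ on the whole circle, and Lemma 2(b) gives (i). □

**Corollary 5.** *Let $\Gamma=\Omega$ or $\Gamma=0$.*

(a) *The method (3) converges for every member of $\mathcal E(A)$ if and only if $0<\Omega_i<2$ for all $i$ and*

$$\rho(|B|)<1,\qquad\rho(V|B|)<1,\qquad\text{where }V=\operatorname{diag}(V_i),\quad V_i=\frac{\Omega_i}{2-\Omega_i}. \tag{15}$$

(b) *Let $\mathcal G$ be a directed graph without loops on $\{1,\dots,n\}$. The method converges for all SDD matrices whose nonzero off-diagonal entries lie on arcs of $\mathcal G$ if and only if $0<\Omega_i<2$ for all $i$ and*

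$$\prod_{i\in\mathcal C}V_i\le1\qquad\text{for every directed cycle }\mathcal C\text{ of }\mathcal G. \tag{16}$$

*The same holds with H-matrices in place of SDD matrices. If $\mathcal G$ is symmetric, (16) is equivalent to $\Omega_i+\Omega_j\le2$ for every arc $(i,j)$.*

**Proof.** The bounds $0<\Omega_i<2$ are necessary in both parts, by Lemma 2(b). Part (a) then follows from (13), since $|2\Gamma-\Omega|=\Omega$.

Assume (16), and let $A$ be an H-matrix with the stated pattern. Every closed walk decomposes into cycles, so $\operatorname{tr}\bigl((V|B|)^k\bigr)\le\operatorname{tr}\bigl(|B|^k\bigr)$ for all $k\ge1$. The formula $\rho(M)=\limsup_k|\operatorname{tr}M^k|^{1/k}$ gives $\rho(V|B|)\le\rho(|B|)<1$, and (a) applies.

If a cycle violates (16), let $B$ have entries $s<1$ on its arcs and zeros elsewhere. All members of $\mathcal E(I-B)$ are SDD, but $\rho(V|B|)>1$ for $s$ close to 1. By (a), convergence fails for one of them.

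Finally, $V_iV_j\le1$ is equivalent to $\Omega_i+\Omega_j\le2$. In a symmetric graph these are the conditions (16) for cycles of length two. Multiplying them along any cycle gives $\bigl(\prod_{i\in\mathcal C}V_i\bigr)^2\le1$. □

**Comments and remarks.** For $\Gamma=\Omega$, the usual majorization argument gives the sufficient condition $\rho(|I-\Omega|+\Omega|B|)<1$. When $0<\Omega_i<2$, this is equivalent to

$$\rho\bigl(\operatorname{diag}(\max\{1,V_i\})\,|B|\bigr)<1.$$

For $\Omega=\omega I$, both this condition and (15) reduce to the classical range $0<\omega<2/(1+\rho(|B|))$ for H-matrices [14]. For unequal parameters, (15) allows underrelaxation in some rows to compensate for overrelaxation in others, an effect that the majorant loses.

For the MSOR method and an H-matrix (2), the exact area for $\mathcal E(A)$ becomes

$$0<\omega_1<2,\qquad0<\omega_2<2,\qquad\omega_1\omega_2\,\rho(|B|)^2<(2-\omega_1)(2-\omega_2).$$

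By Corollary 5(b), MSOR converges for *all* SDD matrices (2) exactly when $\omega_1,\omega_2>0$ and $\omega_1+\omega_2\le2$. The area obtained from [2] for this whole class is the square $0<\omega_1,\omega_2\le1$.

The restriction on $\Gamma$ in (11) cannot simply be omitted. Take (4) with $\rho(|B|)^2=0.8$ and $(\omega_1,\omega_2,\gamma)=(3/2,3/2,3/4)$. Then (13) holds, since its second matrix is nilpotent. However, $\delta=0.65>0.25=(2-\omega_1)(2-\omega_2)$, so $R(A)\ge1$ by Theorem 3(b). When neither (4) nor (11) holds, the exact test is still Lemma 2(b), but we have no closed form for it.
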